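\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\uI}{\underline{I}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title[Approximate Chain Rules]{Approximate Chain Rules Characterize Shannon Information but Not Bregman Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The information that a Bregman divergence assigns to a weighted collection of vectors obeys a chain rule: it is the sum of a between-group term and a within-group term.
This rule underlies uniqueness theorems for both Bregman divergences and Shannon information.
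We determine what remains of these theorems when the rule holds only up to a factor $\kappa$, uniformly over hierarchies of groups.
Every classical or quantum information satisfying data processing is then within a factor $\kappa$ of a multiple of the Shannon or Holevo information, with no continuity assumed.
The characterization of Bregman divergences, in contrast, fails in every dimension above one: there are divergences with $\kappa$ arbitrarily close to $1$ which are not comparable to a Bregman divergence on any open set.
It is restored, with no loss in the constant, by translation or scale invariance, or by measuring the error against the within-group term.
\end{abstract}

\maketitle

\section{Introduction}

Let $\cC\subseteq\R^\ell$ be convex, and let $\phi:\cC\to\R$ be strictly convex and differentiable on the relative interior $\cC_*$.
The error in the linear approximation of $\phi$,
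\[
d_\phi(x,y)=\phi(x)-\phi(y)-\nabla\phi(y)^T(x-y),
\]
is its Bregman divergence \cite{bregman}. Two examples guide this paper.
\begin{itemize}
\item For $\phi(x)=|x|^2$, we obtain the squared Euclidean distance. The mean divergence of a data set from its centroid is the variance.
\item For $\phi(\rho)=\tr\rho\log\rho$ on density matrices, we obtain the relative entropy $D(\rho\|\sigma)$. The mean divergence from the centroid is the Holevo information $\chi$. On diagonal matrices these are the Kullback--Leibler (KL) divergence and Shannon's mutual information.
\end{itemize}

The mean Bregman divergence from the centroid always equals the gap in Jensen's inequality for $\phi$ \cite{bmdg}, and Chodrow \cite{chodrow} proved that no other divergence has this property.
This equivalence yields the chain rule, which lets one divide information among the levels of a clustering or the spatial scales of a population \cite{bmdg,chodrow2}.
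Conversely, an exact chain rule forces an information to be a Jensen gap; see \cite{huwang} for intervals and \cite{fk,bz} for related results on the simplex.
Exact chain rules also drive the classical characterizations of entropy and mutual information \cite{shannon,faddeev,fv}.
Among exact Bregman divergences, data processing singles out relative entropy on systems with at least three levels \cite{jiao,harremoes}.

These results say nothing about a measure which obeys the chain rule to within one percent.
The stability theory that we know for information measures concerns additive errors in functional equations \cite{gm}.
For multiplicative errors, the closest precedent is Kwapie\'n's theorem \cite{kwapien}: a norm for which variances of independent sums add up to a constant factor is equivalent to a Euclidean norm.
One may hope for the same theorem with divergences in place of norms and Bregman divergences in place of Euclidean ones.

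We settle this question for the chain rule over arbitrary hierarchies.
Shannon and Holevo information are determined up to constants by axioms which hold up to constants (Theorem~\ref{thm:shannon}).
Bregman divergences are not, however small the error (Theorem~\ref{thm:unstable}).
We then give an exact formula for the distance from an information to the Jensen gaps (Theorem~\ref{thm:dual}), and use it to prove a sharp theorem of Kwapie\'n's type for invariant informations (Theorem~\ref{thm:invariant}).

\section{Chain Rules and Two Constants}

This section defines one constant which measures the failure of the chain rule and another which measures the failure of information equivalence.
A \emph{collection} is a finitely supported probability measure $P=\sum_i\mu_i\delta_{x_i}$ on $\cC$, with centroid $\bar P=\sum_i\mu_ix_i$.
A \emph{divergence} is a function $d:\cC\times\cC\to[0,\infty]$ which vanishes exactly on the diagonal.
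Logarithms are natural.

\begin{definition}[Information]
An \emph{information} is any function $I$ from collections to $[0,\infty)$ which vanishes on point masses.
The \emph{Jensen gap information} of a convex function $\phi$ and the \emph{divergence information} of $d$ are
\[
I_\phi(P)=\sum_i\mu_i\phi(x_i)-\phi(\bar P),\qquad I_d(P)=\sum_i\mu_i\,d(x_i,\bar P).
\]
We consider only divergences for which $I_d$ is finite.
\end{definition}

\begin{definition}[Grouping]
A \emph{grouping} of $P$ is a finite list $G=(\alpha_j,P_j)$ of weights $\alpha_j\ge0$ and collections $P_j$ with $P=\sum_j\alpha_jP_j$.
Its \emph{summary} and its \emph{within-group information} are
\[
\bar G=\sum_j\alpha_j\delta_{\bar P_j},\qquad I(G)=\sum_j\alpha_jI(P_j).
\]
\end{definition}

The exact chain rule is the identity $I(P)=I(\bar G)+I(G)$. It is usually applied repeatedly.

\begin{definition}[Hierarchy]
A \emph{hierarchy over $P$} is a sequence $H=(G_1,\dots,G_n)$ in which $G_n$ is a grouping of $P$, each $G_{k-1}$ is a grouping of $\bar G_k$, and $\bar G_1$ is a point mass.
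Its information is $I(H)=\sum_kI(G_k)$.
\end{definition}

A hierarchy defines a martingale $M_0,\dots,M_n$ with $M_0=\bar P$ and $M_n\sim P$.
Given $M_{k-1}$, choose among the groups of $G_k$ with that centroid in proportion to their weights, and draw $M_k$ from the chosen group. Then
\begin{equation}\label{eq:martingale}
I_d(H)=\sum_k\E\,d(M_k,M_{k-1}),\qquad I_d(P)=\E\,d(M_n,M_0).
\end{equation}

\begin{definition}[Chain Constant and Distortion]
The \emph{chain constant} $\kappa(I)$ is the infimum of all $K\ge1$ such that $I(H)\le KI(H')$ whenever $H$ and $H'$ are hierarchies over the same collection.
The \emph{distortion} $\dis(I)$ is the infimum of all $K\ge1$ such that $I\le I_\phi\le KI$ for some convex $\phi$.
Either may be infinite.
\end{definition}

The hierarchy consisting of a single group has information $I(P)$, so every hierarchy over $P$ reproduces $I(P)$ within a factor $\kappa(I)$.
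Since $I_\phi(H)$ telescopes to $I_\phi(P)$, we always have
\begin{equation}\label{eq:easy}
\kappa(I)\le\dis(I).
\end{equation}

For divergences, distortion has a pointwise meaning.
Call $d$ \emph{flat} if $d(y+th,y)=o(t)$ for every $y\in\cC_*$ and every direction $h$ parallel to $\cC$.
The case $K=1$ of the next lemma contains the theorem of \cite{chodrow}.

\begin{lemma}\label{lm:pointwise}
Suppose that $I_d\le I_\phi\le KI_d$. Then $d$ is flat if and only if $\phi$ is differentiable on $\cC_*$, and in that case $d\le d_\phi\le Kd$ on $\cC\times\cC_*$.
\end{lemma}

\begin{proof}
The uniform collection on $y\pm th$ shows that $d(y+th,y)+d(y-th,y)$ is comparable to $\phi(y+th)+\phi(y-th)-2\phi(y)$.
By convexity, the latter is $o(t)$ for all $h$ exactly when $\phi$ is differentiable at $y$.
Next, the collection $P_t=(t\delta_x+\delta_{y-t(x-y)})/(1+t)$ has centroid $y$.
As $t\downarrow0$, flatness gives $I_d(P_t)/t\to d(x,y)$, and differentiability gives $I_\phi(P_t)/t\to d_\phi(x,y)$.
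\end{proof}

We will also use the least information of a hierarchy, $\uI(P)=\inf_HI(H)\le I(P)$, which is a version of the indirect cost of \cite{bz}.

\begin{lemma}\label{lm:rules}
If $\kappa=\kappa(I)$ is finite, then every grouping $G$ of $P$ satisfies
\begin{align}
\uI(P)&\le\uI(\bar G)+\uI(G),\label{eq:sub}\\
I(\bar G)+I(G)&\le\kappa\,\uI(P).\label{eq:super}
\end{align}
\end{lemma}

\begin{proof}
Take a hierarchy over each group, and pad these to a common length using groupings into point masses.
Mix them level by level, and precede the result by a hierarchy over $\bar G$.
This is a hierarchy over $P$, which proves \eqref{eq:sub}.
The left side of \eqref{eq:super} is the information of a two-level hierarchy over $P$.
\end{proof}

Our subject is the converse of \eqref{eq:easy}.

\section{Main Results}

\subsection{Stability of Shannon and Holevo information}

A \emph{quantum information} is a family of informations, one on the $\ell\times\ell$ density matrices for each $\ell$.
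Its chain constant is the supremum over $\ell$.
It is \emph{monotone} if $I(\Lambda P)\le I(P)$ for every channel (completely positive trace-preserving map) $\Lambda$, where $\Lambda P$ is the image of $P$.
A \emph{classical information} is defined in the same way, using probability vectors and stochastic matrices.

\begin{theorem}\label{thm:shannon}
Let $I$ be a monotone classical or quantum information with chain constant $\kappa<\infty$.
There is a constant $c\ge0$ such that, for all collections in all dimensions,
\[
\kappa^{-1}c\,\chi(P)\le I(P)\le\kappa\,c\,\chi(P).
\]
If $I=I_d$, then also $\kappa^{-1}cD(\rho\|\sigma)\le d(\rho,\sigma)\le\kappa cD(\rho\|\sigma)$ for all $\rho$ and all invertible $\sigma$.
\end{theorem}

We treat both cases together, since every construction below preserves diagonal matrices.
Channels map hierarchies to hierarchies, so $\uI$ is monotone.
Tensoring with a fixed state can be undone by a channel, so it changes neither $I$ nor $\uI$.

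Let $V_N$ be the uniform collection on the basis states $e_1,\dots,e_N$, and put $v_N=\uI(V_N)$.
Grouping $V_{NN'}$ by its first tensor factor gives $v_{NN'}\le v_N+v_{N'}$ by \eqref{eq:sub}.
By Fekete's lemma, the limit
\[
c=\lim_{k\to\infty}\frac{v_{2^k}}{\log 2^k}
\]
exists and is finite. Three short lemmas take the place of a continuity assumption.

\begin{lemma}\label{lm:size}
There is a constant $b$ such that $\uI(P)\le b\log N$ for every collection with at most $N$ atoms, in any dimension.
\end{lemma}

\begin{proof}
Let $Q_p=p\delta_{e_1}+(1-p)\delta_{e_2}$.
We have $V_2=\frac12Q_p+\frac12Q_{1-p}$ and $I(Q_p)=I(Q_{1-p})$, so \eqref{eq:super} gives $I(Q_p)\le\kappa v_2$.
Every two-atom collection is the image of some $Q_p$ under a channel, and hence obeys the same bound.
Repeated pairing gives a hierarchy over $P$ with $\lceil\log_2N\rceil\le3\log N$ levels, so $b=3\kappa v_2$ suffices.
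\end{proof}

The next proof adapts the device of Alicki, Fannes and Winter \cite{af,winter}.

\begin{lemma}\label{lm:small}
Let $Q=\sum_{j=1}^J\nu_j\delta_{\sigma_j}$ have centroid $\sigma$, and let $\eta=\frac12\sum_j\nu_j\norm{\sigma_j-\sigma}_1$.
Then $I(Q)\le2\kappa^2b\,(2+\eta\log J)$.
\end{lemma}

\begin{proof}
We may assume $\eta>0$.
Write $\sigma_j-\sigma=\eta_j(\tau_j^+-\tau_j^-)$, where $\tau_j^\pm$ are states and $\eta_j=\frac12\norm{\sigma_j-\sigma}_1\le1$. Define
\[
W^\pm=\frac1\eta\sum_j\nu_j\eta_j\delta_{\tau_j^\pm},\qquad
Z^-=\frac{Q+\eta W^-}{1+\eta},\qquad
Z^+=\frac{\delta_\sigma+\eta W^+}{1+\eta}.
\]
Group $Z^-$ into the pairs $\{\sigma_j,\tau_j^-\}$ and $Z^+$ into the pairs $\{\sigma,\tau_j^+\}$.
In each case the $j$th pair has weight $\nu_j(1+\eta_j)/(1+\eta)$, divided in the ratio $1:\eta_j$.
Since $\sigma_j+\eta_j\tau_j^-=\sigma+\eta_j\tau_j^+$, these two groupings have the same summary $\Omega$.
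The formulas defining $Z^\pm$ give a second grouping of each.
Applying Lemmas~\ref{lm:rules} and~\ref{lm:size} to these four groupings, we find
\begin{align*}
\tfrac12I(Q)&\le\kappa\,\uI(Z^-),& \uI(Z^-)&\le I(\Omega)+b,\\
I(\Omega)&\le\kappa\,\uI(Z^+),& \uI(Z^+)&\le b+\eta b\log J.
\end{align*}
These inequalities combine to give the claim.
\end{proof}

\begin{lemma}\label{lm:code}
Let $Q=\frac1N\sum_{m=1}^N\delta_{\omega_m}$. Then $\uI(Q)\le v_N$.
If a measurement recovers $m$ from $\omega_m$ with average error probability $\eta$, then
\[
v_N\le I(Q)+b+2\eta b\log N.
\]
\end{lemma}

\begin{proof}
The first claim holds because $Q$ is the image of $V_N$ under a channel.
For the second, note that the average output of the measurement is within total variation distance $\eta$ of uniform.
A stochastic matrix therefore makes it exactly uniform while changing the outcome with probability at most $\eta$.
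The composite channel sends $\omega_m$ to a probability vector $w_m$, and has average error at most $2\eta$.

The collections $E_m=\sum_iw_m(i)\delta_{e_i}$, with weights $1/N$, form a grouping of $V_N$ whose summary is the image of $Q$.
Separating $e_m$ from the other atoms of $E_m$ gives $\uI(E_m)\le b+(1-w_m(m))\,b\log N$.
Now apply \eqref{eq:sub} and monotonicity.
\end{proof}

We use two standard coding theorems.
Let $P$ have centroid $\rho$, and let $P^n$ be the law of the tensor product of $n$ independent draws from $P$.
Let $N=N(n)$ be powers of two with $\frac1n\log N\to R>0$.
Draw $\omega_1,\dots,\omega_N$ independently from $P^n$, and let $Q=\frac1N\sum_m\delta_{\omega_m}$ be the resulting random codebook.
\begin{itemize}
\item \emph{Packing} \cite{holevo,sw}. If $R<\chi(P)$, then the least average error probability for recovering $m$ from $\omega_m$ tends to $0$ in expectation.
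\item \emph{Covering} \cite{aw,cg}. If $R>\chi(P)$, then $\E\norm{\bar Q-\rho^{\otimes n}}_1\to0$.
\end{itemize}
Coding theorems play a similar role in the characterizations of relative entropy from exact additivity and continuity in \cite{matsumoto,wge}.

\begin{proof}[Proof of Theorem~\ref{thm:shannon}]
Let $P$ have $q\ge2$ atoms.
Revealing one tensor factor at a time gives a hierarchy over $P^n$ with information $nI(P)$. Hence
\begin{equation}\label{eq:power}
\uI(P^n)\le nI(P)\le\kappa\,\uI(P^n).
\end{equation}
Since $\E Q=P^n$, the codebooks, weighted by their probabilities, form a grouping of $P^n$.

Suppose that $0<R<\chi(P)$.
By \eqref{eq:super} and \eqref{eq:power}, $\E I(Q)\le\kappa nI(P)$.
By packing and Lemma~\ref{lm:code}, $v_N\le\E I(Q)+o(n)$.
Dividing by $n$ gives $cR\le\kappa I(P)$.

Suppose that $R>\chi(P)$.
The vectors $(Q,\norm{\bar Q-\rho^{\otimes n}}_1)$ lie in a space of dimension $q^n+1$.
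By Carath\'eodory's theorem, there is a grouping $G$ of $P^n$ into at most $q^n+2$ codebooks which has the same mean value of $\norm{\bar Q-\rho^{\otimes n}}_1$.
Covering and Lemma~\ref{lm:small} give $I(\bar G)=o(n)$, while Lemma~\ref{lm:code} gives $\uI(G)\le v_N$.
By \eqref{eq:sub} and \eqref{eq:power}, $nI(P)\le\kappa v_N+o(n)$, so $I(P)\le\kappa cR$.

Letting $R\to\chi(P)$ from both sides proves the first assertion.
If $I=I_d$, then $c>0$, and the second follows from Lemma~\ref{lm:pointwise} with $\phi(\rho)=\kappa c\tr\rho\log\rho$ and $K=\kappa^2$.
\end{proof}

Monotonicity may also be relaxed.
If $I(\Lambda P)\le aI(P)$ for all channels, then $I'(P)=\sup_\Lambda I(\Lambda P)$ is monotone, lies between $I$ and $aI$, and has chain constant at most $a\kappa(I)$.
Since $\chi$ is itself a monotone Jensen gap, we conclude that \emph{a nonzero information is within constant factors of $\chi$ if and only if it satisfies both data processing and the chain rule up to constant factors.}

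\subsection{Instability of Bregman divergences}

We will see from Theorem~\ref{thm:dual} that $\kappa(I)=1$ implies $\dis(I)=1$ on every convex set.
This implication does not survive any positive error.

\begin{theorem}\label{thm:unstable}
For every $\ell\ge2$ and $\epsilon>0$, there is a continuous, symmetric, flat divergence $d$ on $\R^\ell$ such that $\kappa(I_d)\le1+\epsilon$, while the restriction of $I_d$ to every nonempty open convex set has infinite distortion.
\end{theorem}

We shear Euclidean space using $\lambda(u)=u\log|u|$, with $\lambda(0)=0$.
This is the function behind the twisted Hilbert space of Kalton and Peck \cite{kp}.
Fix a dense sequence $(t_m)_{m\ge1}$ in $\R$ with $|t_m|\le m$, and a small $\theta>0$. Put
\begin{equation}\label{eq:twist}
B(u)=\sum_{m\ge1}2^{-m}\lambda(u-t_m),\qquad T(x)=x+\theta B(x_1)e_2,
\end{equation}
where $e_2$ is now the second coordinate vector, and let $d(x,y)=|T(x)-T(y)|^2$.
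The series converges locally uniformly.
Integrating $\lambda'(u)=1+\log|u|$ gives, for $0<|h|\le\frac12$,
\[
|\lambda(u+h)-\lambda(u)|\le C|h|\bigl(\log(1/|h|)+\log(2+|u|)\bigr).
\]
Here and below $C$ denotes an absolute constant, which may change between lines.
It follows that $d$ is flat.

Although $\lambda$ is not Lipschitz, its drift along a martingale is controlled by the martingale's variance.
For Brownian motion this drift is the principal value studied in \cite{by}.
We write $\E_k$ for conditional expectation at time $k$.

\begin{lemma}\label{lm:drift}
There is an absolute constant $C_0$ with the following property.
If $U_0,\dots,U_n$ is a real martingale on a finite probability space and $f$ is $\lambda$ or $B$, then $A_n=\sum_{k=1}^n\E_{k-1}[f(U_k)-f(U_{k-1})]$ satisfies
\[
\norm{A_n}_{L^2}\le C_0\norm{U_n-U_0}_{L^2}.
\]
\end{lemma}

\begin{proof}
By translation and the triangle inequality, it suffices to treat $\lambda$.
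For $r>0$, write $\lambda=f_r+g_r$ with
\[
f_r(u)=u\log\frac{|u|}{r+|u|},\qquad g_r(u)=u\log(r+|u|).
\]
Then $|f_r|\le r$, the derivative $g_r'$ is $(2/r)$-Lipschitz, and
\[
|f_r'(u)|\le\log(1+r/|u|)\le4(r/|u|)^{1/4}.
\]
Let $F(u)=|u|^{3/2}$. For $u\ne v$, put $a=\max(|u|,|v|)$.
The average of $|t|^{-1/4}$ between $u$ and $v$ is at most $Ca^{-1/4}$, as one sees by considering separately $|v-u|\le a/2$ and $|v-u|>a/2$.
Also $d_F(v,u)\ge\frac38a^{-1/2}(v-u)^2$, and $F'$ is $\frac12$-H\"older. Therefore
\begin{equation}\label{eq:holder}
(f_r(v)-f_r(u))^2\le Cr^{1/2}d_F(v,u),\qquad d_F(v,u)\le C|v-u|^{3/2}.
\end{equation}

Let $s_k^2=\sum_{i\le k}\E_{i-1}(U_i-U_{i-1})^2$, so that $\E s_n^2=\E(U_n-U_0)^2$.
Since $s_k$ is known at time $k-1$, each $\tau_j=\max\{k\le n:s_k\le2^j\}$, $j\in\mathbb Z$, is a stopping time.
Call $\{k:\tau_{j-1}<k\le\tau_j\}$ the $j$th block.
It is empty unless $s_n>2^{j-1}$, an event whose probability we denote by $p_j$.
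At times belonging to no block, $s_k=0$ and the martingale does not move.

On the $j$th block, use the decomposition with $r=2^j$, and put $\xi_k=f_r(U_k)-f_r(U_{k-1})$.
The drift of $g_r$ over this block is at most $s_{\tau_j}^2/r\le r$ in absolute value.
The sum of the $\xi_k$ over the block telescopes, and is at most $2r$ in absolute value.
With $Z=\sum_k(\xi_k-\E_{k-1}\xi_k)$, we obtain
\[
|A_n+Z|\le\sum_{j:\,2^{j-1}<s_n}3\cdot2^j\le12s_n.
\]

It remains to bound $Z$.
The increment $X_j=U_{\tau_j}-U_{\tau_{j-1}}$ vanishes outside an event of probability $p_j$, and $\E X_j^2\le4^jp_j$.
H\"older's inequality gives $\E|X_j|^{3/2}\le2^{3j/2}p_j$.
By optional stopping and \eqref{eq:holder},
\[
\E\sum_{\tau_{j-1}<k\le\tau_j}d_F(U_k,U_{k-1})=\E\,d_F(U_{\tau_j},U_{\tau_{j-1}})\le C2^{3j/2}p_j.
\]
Orthogonality of martingale differences and \eqref{eq:holder} now give
\[
\E Z^2\le\sum_k\E\xi_k^2\le C\sum_j4^jp_j\le C\,\E s_n^2.\qedhere
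\]
\end{proof}

\begin{lemma}\label{lm:far}
For every $\theta>0$, the information $I_d$ has infinite distortion on every nonempty open convex set.
\end{lemma}

\begin{proof}
By restricting to a plane, we may take $\ell=2$.
If the distortion is finite, Lemma~\ref{lm:pointwise} gives a convex $C^1$ function $\phi$ with $d\le d_\phi\le Kd$ near a segment $\{u\}\times[w_0,w_1]$, where $w_0<w_1$ and $u=t_m$ for some $m$.
For small $h>0$, let $\gamma=\theta(B(u+h)-B(u))$. As $h\downarrow0$, we have $\gamma\to0$ and
\[
\frac{\gamma}{\theta h}\le2^{-m}\log h+\sum_{i\ne m}2^{-i}\bigl(1+\log(m+i+1)\bigr)\longrightarrow-\infty.
\]
In particular $\gamma<0$ for small $h$. For $w\in[w_0,w_1]$, consider the points
\[
x=(u,w),\qquad x'=(u+h,w),\qquad y=(u+h,w-\gamma),\qquad z=y+he_2.
\]
They satisfy $d(z,x)=2h^2$ and $d(x',y)=\gamma^2$. Expanding the Bregman divergences gives
\begin{align*}
h\,(\partial_2\phi(y)-\partial_2\phi(x))&=d_\phi(z,x)-d_\phi(z,y)-d_\phi(y,x)\le2Kh^2,\\
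|\gamma|\,(\partial_2\phi(y)-\partial_2\phi(x'))&=d_\phi(y,x')+d_\phi(x',y)\ge2\gamma^2.
\end{align*}
Thus $\partial_2\phi(u+h,w)-\partial_2\phi(u,w)\le2Kh+2\gamma$.
Integrating in $w$, we see that $\Psi(t)=\phi(t,w_1)-\phi(t,w_0)$ satisfies
\[
\frac{\Psi(u+h)-\Psi(u)}h\le2(w_1-w_0)\Bigl(K+\frac\gamma h\Bigr)\longrightarrow-\infty.
\]
This is impossible, because a convex function is locally Lipschitz on an open set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Only the chain constant remains to be bounded.
Let $M$ be the martingale of a hierarchy $H$ over $P$, let $U$ be its first coordinate, and let $A$ be the drift of $B(U)$.
Then $Y_k=T(M_k)-\theta A_ke_2$ is a martingale with first coordinate $U$.
Hence $\beta=\norm{Y_n-Y_0}_{L^2}$ is at least $\norm{U_n-U_0}_{L^2}$.
By \eqref{eq:martingale} and Lemma~\ref{lm:drift},
\[
\bigl|I_d(P)^{1/2}-\beta\bigr|\le\theta\norm{A_n}_{L^2}\le C_0\theta\beta.
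\]
Since $A_k$ is known at time $k-1$, we also have $I_d(H)=\beta^2+\theta^2\sum_k\E(A_k-A_{k-1})^2$.
Applying Lemma~\ref{lm:drift} to each single step gives
\[
\beta^2\le I_d(H)\le(1+C_0^2\theta^2)\beta^2.
\]
For $C_0\theta<1$, these two estimates imply
\[
\kappa(I_d)\le(1+C_0^2\theta^2)\Bigl(\frac{1+C_0\theta}{1-C_0\theta}\Bigr)^2,
\]
which is at most $1+\epsilon$ when $\theta$ is small.
\end{proof}

Finite chain constant and infinite distortion also occur together for a familiar monotone divergence.
The \emph{measured relative entropy} $D_M$ of two states is the supremum, over measurements, of the KL divergence between their outcome distributions.
We identify the invertible states of a qubit with the open unit ball of $\R^3$.

\begin{proposition}\label{prop:qubit}
On the invertible states of a qubit, $\kappa(I_{D_M})\le20$ and $\dis(I_{D_M})=\infty$.
\end{proposition}

\begin{proof}
The Fisher information of any measurement at $x$ in direction $v$ is at most $g_x(v)=|v|^2+(x^Tv)^2/(1-|x|^2)$ \cite{bc}. Taylor's formula then gives
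\begin{equation}\label{eq:fisher}
D_M(x,y)\le\int_0^1(1-t)\,g_{y+t(x-y)}(x-y)\,dt.
\end{equation}
Let $P$ have centroid $z$. Put $s=1-|x|^2$, $m=1-x^Tz$ and $m_0=1-|z|^2$.
Then $2m=s+m_0+|x-z|^2$, so each of these three terms is at most $2m$.
With $\kl(a,a')=a\log(a/a')-a+a'$, define
\[
\psi(x)=\kl(m,m_0)+|x-z|^2,\qquad\varphi(x)=\kl(s,m)+2\psi(x).
\]
The measurement with outcome probabilities $m/2$ and $1-m/2$ shows that $\kl(m(x),m(y))\le2D_M(x,y)$.
Pinsker's inequality gives $|x-y|^2\le2D_M(x,y)$. Thus $d_\psi\le4D_M$.
Writing dots for derivatives in direction $v$, and using $s\le2m$, we have
\[
\ddot\varphi=s\Bigl(\frac{\dot s}s-\frac{\dot m}m\Bigr)^2-2|v|^2\log\frac sm+\frac{2\dot m^2}m+4|v|^2\ge\frac{\dot s^2}{2s}+2|v|^2=2g_x(v).
\]
By \eqref{eq:fisher}, $2D_M\le d_\varphi$.
Since $\kl(m,m_0)\ge(m-m_0)^2/(4m)$, we also have
\[
\kl(s,m)\le\frac{(s-m)^2}m\le\frac{2(m-m_0)^2}m+4|x-z|^2\le8\psi,
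\]
so $\varphi\le10\psi$. Both functions vanish at $z$. Every hierarchy $H$ over $P$ therefore satisfies
\[
\tfrac14I_\psi(P)\le I_{D_M}(H)\le\tfrac12I_\varphi(P)\le5I_\psi(P),
\]
which bounds the chain constant.

If the distortion were finite, then \eqref{eq:fisher} and Lemma~\ref{lm:pointwise} would give $D_M\le d_\phi\le KD_M$.
After averaging over rotations, $\phi(x)=f(|x|)$.
Let $|y|=r>0$, and let $v$ be a unit vector orthogonal to $y$.
Then $d_\phi(y+tv,y)=f'(r)t^2/(2r)+o(t^2)$, so \eqref{eq:fisher} gives $f'(r)\le Kr$.
But $rf'(r)=d_\phi(y,0)+d_\phi(0,y)\ge D_M(0,y)\ge-\frac12\log(1-r^2)$, which is unbounded as $r\to1$.
\end{proof}

\subsection{Conditions which restore stability}

The chain constant compares hierarchies, which end in a single centroid.
The distortion turns out to be exactly the corresponding constant for groupings, which end in a whole collection of centroids.
The proof is a Hahn--Banach argument of the kind used to construct thermodynamic potentials \cite{fl}.

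\begin{theorem}\label{thm:dual}
For an information $I$ on a convex set and $K\ge1$, the following are equivalent.
\begin{enumerate}
\item There is a convex $\phi$ with $I\le I_\phi\le KI$.
\item There is a real function $L$ on collections such that every grouping $G$ of every $P$ satisfies $I(G)\le L(P)-L(\bar G)\le KI(G)$.
\item If $G$ and $G'$ are groupings of the same collection with the same summary, then $I(G)\le KI(G')$.
\end{enumerate}
\end{theorem}

\begin{proof}
Taking $L=I_\phi$ shows that (1) implies (2), and (2) clearly implies (3). Assume (3).
Put $\partial P=P-\delta_{\bar P}$, and let $W$ be the linear span of these signed measures. For $w\in W$, define
\[
p(w)=\inf\Bigl\{K\sum_j\beta_jI(Q_j)-\sum_i\alpha_iI(P_i)\;:\;w=\sum_j\beta_j\partial Q_j-\sum_i\alpha_i\partial P_i\Bigr\},
\]
where the sums are finite and the coefficients nonnegative. A representation of $w=0$ says that
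\[
\sum_i\alpha_iP_i+\sum_j\beta_j\delta_{\bar Q_j}=\sum_j\beta_jQ_j+\sum_i\alpha_i\delta_{\bar P_i}.
\]
After normalization, the two sides are groupings of one collection with the same summary.
Hence $p(0)=0$ by (3).
Adding representations of $w$ and $-w$ shows that $p(w)$ is finite, and $p$ is sublinear.
The Hahn--Banach theorem gives a linear functional $\Phi\le p$ on $W$.
Extend it linearly to all finitely supported signed measures, and set $\phi(x)=\Phi(\delta_x)$.
Since $p(\partial P)\le KI(P)$ and $p(-\partial P)\le-I(P)$, we have $I\le I_\phi\le KI$.
In particular $I_\phi\ge0$, so $\phi$ is convex.
\end{proof}

Taking $L$ to be a multiple of $I$, we see that the chain rule is stable when its error is measured against the within-group term.
If $|I(P)-I(\bar G)-I(G)|\le\epsilon I(G)$ for all groupings, with $\epsilon<1$, then $\dis(I)\le(1+\epsilon)/(1-\epsilon)$.

Our last theorem gives cases in which the chain constant alone is enough.
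Products and quotients of vectors are taken coordinatewise, and $yQ$ is the image of $Q$ under multiplication by $y$.

\begin{theorem}\label{thm:invariant}
We have $\dis(I)=\kappa(I)$ in each of the following cases.
\begin{enumerate}
\item $\cC=\R^\ell$, and $I$ is invariant under translations.
\item $\cC=(0,\infty)^\ell$, and $y\mapsto I(yQ)$ is affine for every collection $Q$.
\end{enumerate}
If $\cC$ is an interval, then $\dis(I)\le\kappa(I)^2$ for every information $I$.
\end{theorem}

Case (2) includes every information which is invariant under rescaling the coordinates, and every divergence of the form $\sum_iy_if_i(x/y)$.
For the square of a norm, the distortion is the squared Banach--Mazur distance to Euclidean space, as one sees at a point where $\phi$ is twice differentiable.
Case (1) thus extends the martingale form of Kwapie\'n's theorem to informations with no convexity, homogeneity or continuity.

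\begin{proof}
Assume $\kappa=\kappa(I)<\infty$, and let $G,G'$ be groupings of a collection $\nu_1$ with common summary $\nu_0$.
By \eqref{eq:easy} and Theorem~\ref{thm:dual}, it suffices to compare $I(G)$ with $I(G')$.

In cases (1) and (2), divide the weights of the groups so that $G=(\alpha_j,P_j)$ and $G'=(\alpha_j,P_j')$, where $P_j$ and $P_j'$ have the same centroid $y_j$.
Draw $j$ with probability $\alpha_j$, and then draw $X\sim P_j$ and $X'\sim P_j'$ independently.
Let $Z=X+X'-y_j$ in case (1) and $Z=XX'/y_j$ in case (2), and let $\nu_2$ be the law of $Z$.

Given $(j,X')$, the law of $Z$ has centroid $X'$.
By hypothesis, its information averages over $X'$ to $I(P_j)$.
Since $X'\sim\nu_1$, conditioning on $(j,X')$ gives a grouping of $\nu_2$ with summary $\nu_1$ and information $I(G)$.
Conditioning on $(j,X)$ likewise gives a grouping of $\nu_2$ with summary $\nu_1$ and information $I(G')$.
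The construction can be repeated with this new pair of groupings.
For each $n$, we obtain two hierarchies over one collection $\nu_n$, and comparing them gives
\[
I(\nu_0)+nI(G)\le\kappa\bigl(I(\nu_0)+nI(G')\bigr).
\]
Letting $n\to\infty$ gives $I(G)\le\kappa I(G')$.

Now let $\cC$ be an interval, and let $\Gamma$ be the finite set of all atoms and centroids of groups in $G$ and $G'$.
For each $t\in\Gamma$ other than the two endpoints, let $S_t$ be the collection with centroid $t$ supported on the two neighbors of $t$ in $\Gamma$.
Solving from left to right, choose $\phi:\Gamma\to\R$ with $I_\phi(S_t)=I(S_t)$ for all such $t$.

Any group $P$ of $G$ or $G'$ is a mixture of collections which have centroid $\bar P$ and at most two atoms.
For each of these, run the walk with steps $S_t$ from $\bar P$ for $n$ steps, stopping on reaching an atom.
Then split any unstopped mass directly between the two atoms.
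Mixing gives a hierarchy $H_n$ over $P$, and $I$ agrees with $I_\phi$ on all its groups except the final splits.
These belong to a finite list, and their total weight tends to zero.
Thus $I(H_n)\to I_\phi(P)$, so $\kappa^{-1}I(P)\le I_\phi(P)\le\kappa I(P)$.
Finally, $I(G)\le\kappa I_\phi(G)=\kappa I_\phi(G')\le\kappa^2I(G')$.
\end{proof}

\section{Discussion}

We have shown that an approximate chain rule determines Shannon and Holevo information up to constants, but does not determine the class of Bregman divergences.
For clustering, Theorem~\ref{thm:dual} identifies the condition which does.
The motivation for Jensen gaps in \cite{chodrow} starts from a loss that is a weighted sum over observations plus a function of the centroid.
No such form needs to be assumed.
If \emph{any} loss decreases under merging by an amount comparable to the within-cluster mean of a flat divergence, then that divergence is comparable, with the same constant, to a Bregman divergence.
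Smoothness is no substitute for this condition.
Mollifying $B$ in \eqref{eq:twist} preserves Lemma~\ref{lm:drift}, so condition (3) of Theorem~\ref{thm:dual} gives smooth divergences with chain constant at most $1+\epsilon$ and arbitrarily large distortion.

Theorem~\ref{thm:shannon} needs both unbounded dimension and unbounded depth.
On a fixed alphabet, squared total variation is monotone and comparable to a squared Euclidean distance, so its chain constant is finite.
On a qubit, Proposition~\ref{prop:qubit} shows that monotonicity and a finite chain constant do not even give comparability with a Bregman divergence.
Over hierarchies of any fixed depth, the squared Hellinger distance obeys the chain rule up to constants on all alphabets, by convexity and the triangle inequality.
Neither squared total variation nor squared Hellinger distance is comparable to the KL divergence, since both are bounded.

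By \eqref{eq:easy}, the ratio $\kappa^2$ between the two bounds in Theorem~\ref{thm:shannon} cannot be reduced below $\kappa$.
We do not know whether the exponent $2$ is necessary, there or on an interval.

\end{document}
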